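# Efficient Search for an Exact Nearest Neighbor under a Slightly Perturbed Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nearest neighbor search in high dimensional Euclidean space when the error is charged to the norm instead of the answer. For $n$ points in $\mathbb{R}^d$ we construct a data structure of size $n^{O(1/\epsilon^2)}\mathrm{poly}(d)$. Given any query, it returns a database point that is an *exact* nearest neighbor after a linear map $I+E$ is applied to the space, where $E$ has rank at most one and norm at most $\epsilon$. The search takes time nearly linear in $d$, or nearly quadratic if $E$ is to be reported. Every such point is a $(1+3\epsilon)$-approximate nearest neighbor, whereas no approximation factor above 1 implies the new guarantee. This strengthens the Euclidean theorem of Kushilevitz, Ostrovsky and Rabani. It also sharpens their error bounds for the Hamming cube and the $L_1$ norm.

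# 1 Introduction

**Motivation.** Kushilevitz, Ostrovsky and Rabani [15] showed that polynomial space suffices to find approximate nearest neighbors quickly in high dimension. Their case for accepting approximation is that the distance function is itself a modelling choice. This argument justifies any answer that would be correct for a slightly different distance function.

An approximate nearest neighbor need not be such an answer. If the query is $0$ and the database is $\{v,(1+\delta)v\}$, then the second point is a $(1+\delta)$-approximate nearest neighbor, yet it is nearest in no norm. More generally, suppose that the closest points form a cluster whose diameter is a $\delta$ fraction of its distance from the query. Then the approximation guarantee does not distinguish among them. We show that the stronger kind of answer can also be found quickly in polynomial space.

**The problem.** Let $P\subset\mathbb{R}^d$ be a database of $n\ge2$ points, and let $0<\epsilon\le1/10$. We call $p\in P$ a *backward $\epsilon$-nearest neighbor* of $q$ if there is a matrix $E$, of rank at most one and operator norm at most $\epsilon$, such that
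$$\|(I+E)(q-p)\|\le\|(I+E)(q-b)\|\qquad\text{for all } b\in P .$$
The matrix may depend on the query. On the real line this is the exact nearest neighbor problem. We seek construction time polynomial in $n$ and $d$, and search time polynomial in $d$ and $\log n$.

**Our results.** Our data structure has size and construction time $d^2\log(2d)\,n^{O(1/\epsilon^2)}$. It finds a backward $\epsilon$-nearest neighbor using $O(d\log n\,(\epsilon^{-2}+\log n))$ operations. With $O(\epsilon^{-2}d^2\log n)$ more operations it reports $E$ as well (Theorem 8).

Let $r$ be the distance from $q$ to $P$. The answer $p$ is within distance $(1+3\epsilon)r$ of $q$. It is also an exact Euclidean nearest neighbor of some point within $5\epsilon r$ of $q$ (Lemma 9). In particular, $p$ is the true nearest neighbor whenever $q$ is farther than $5\epsilon r$ from the boundary of its Voronoi cell, however close the second smallest distance is to $r$.

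Success has the strong meaning used in [15]: a successfully built structure serves all queries. Each search then errs with probability at most $1/n$ over its own coins, even if the query is chosen with full knowledge of the structure.

The improvement lies in the guarantee. We do not lower the exponent $O(1/\epsilon^2)$, and we have not optimized its constant. For the cube and for $\ell_1^d$ we obtain a sharper bound on the excess distance (Theorem 10).

**Related work.** The Euclidean structure of [15] has size $n^{O(1/\epsilon^2)}\mathrm{poly}(d)$ for fixed $\epsilon$ and search time nearly quadratic in $d$. It followed the work of Kleinberg [14] and was concurrent with that of Indyk and Motwani (see [13]). Ailon and Chazelle [2] reduced the search time. Andoni, Laarhoven, Razenshteyn and Waingarten [6] obtained the optimal trade-offs for hashing; at search time $dn^{o(1)}$ their space is still $n^{\Theta(1/\epsilon^2)}$. Andoni, Indyk and Pătraşcu [5] proved that this order is necessary for a constant number of probes. Recent results on adversarial queries appear in [4].

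All these guarantees concern a ratio of distances, so by the example above they do not imply ours. To our knowledge, the only structures previously known to meet our requirement are those for exact search. The ones with search time polynomial in $d$ and $\log n$, such as Meiser's [16], use space exponential in $d$.

Solving a nearby instance exactly is the backward error standard of numerical analysis. Guibas, Salesin and Stolfi [12] applied it to geometric computation, and Bilu and Linial [7] studied instances whose optimum survives perturbation.

**Our methods.** We describe the query by the signs of $O(\epsilon^{-2}\log n)$ random projections, as in Charikar [10]. We decode the signs by the unbiased linear estimator of one-bit compressed sensing [18]. It is known that this many bits determine polynomially many inner products up to a small additive error [3].

Our first observation is that the *exact* nearest neighbor of the decoded point is informative, although that point is typically very far from the query. A Voronoi cell that is far from the query is separated from it by a hyperplane, and the decoded point rarely crosses any one such hyperplane. This yields an empty ball that touches a database point and is centered near $q$.

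A norm requires an empty body centered exactly at $q$. We therefore need a ball that also avoids the reflected database $2q-P$, which is unknown at construction time. This is the main difficulty. We encode $q$ relative to a nearby *midpoint* of two database points. We then reconcile $P$ with its reflection by a binary search in a one-parameter family of precomputed answers.

Several other tools are borrowed. The use of VC theory to cover all queries follows [14, 15], and the sampling step in Lemma 4 is from [15]. We use the slab method of Dobkin and Lipton [11] and the relaxation method of [1, 17]. Our quadratic penalties are in the spirit of the Borwein–Preiss variational principle [8].

**Notation.** Unmarked norms are Euclidean for vectors and operator norms for matrices. For a finite set $Q$ and $b\in Q$, the closed Voronoi cell of $b$ is denoted $V_Q(b)$. We count operations on real numbers, including square roots. The construction samples normal variables, and the search samples integers uniformly. Throughout, $N=100n^4$.

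# 2 Locating a Nearby Voronoi Cell

In this section we find a Voronoi cell that comes close to the query. The error is proportional to the distance from the query to a point fixed in advance, which we call an *anchor*.

Fix $0<\eta\le1/16$ and put $T=\lceil\pi\eta^{-2}\ln(2N)\rceil$. A *list* consists of $T$ independent standard normal vectors $g_1,\dots,g_T\in\mathbb{R}^d$. The *trace* of a unit vector $x$ is the sequence of signs $\sigma_i$ of $\langle g_i,x\rangle$, with zero counted as positive. The list and the trace determine
$$\hat x=\frac{\sqrt{\pi/2}}{T}\sum_{i=1}^T\sigma_ig_i .$$
We draw $M$ lists once and for all. We write $\Pr_*$ for probability over a uniformly chosen one of them.

**Lemma 1** *Let $\mathcal K$ be a finite family of closed subsets of $\mathbb{R}^d$, and let $0<\zeta<1$. For some $M=O(N^2(d\log(NdT)+\log((|\mathcal K|+1)/\zeta)))$, with probability at least $1-\zeta$ the following hold simultaneously for all unit vectors $x,u$.*

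1. *$\Pr_*[\langle u,\hat x-x\rangle>\eta]\le1/N$.*
2. *For every real $\theta$, $\Pr_*[\theta<\langle u,\hat x\rangle\le\theta+1/(NT)]\le2/N$.*
3. *For every $K\in\mathcal K$, either $\Pr_*[\hat x\in K]\le1/N$ or $\Pr_*[\mathrm{dist}(\hat x,K)>2\eta]\le1/N$.*

**Proof:** First fix $x$ and draw a fresh list. The vector $\sigma_ig_i$ is distributed as $|\gamma_i|x+h_i$, where $\gamma_i$ is standard normal and $h_i$ is an independent standard normal vector in $x^\perp$. Hence $\hat x$ has mean $x$, and it is distributed as a $\sqrt{\pi/(2T)}$-Lipschitz image of a standard normal vector.

An $L$-Lipschitz function of a standard normal vector exceeds its mean by more than $\eta$ with probability at most $e^{-\eta^2/(2L^2)}$ [9, Theorem 5.6]. So for every 1-Lipschitz $f$,
$$\Pr[f(\hat x)>\mathbb{E}f(\hat x)+\eta]\le e^{-\eta^2T/\pi}\le\frac1{2N}.$$
Taking $f=\langle u,\cdot\rangle$ bounds the probability of the event in part 1 by $1/(2N)$.

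For part 3 we may assume that $K$ is nonempty. Take $f=\mathrm{dist}(\cdot,K)$. If $\mathbb{E}f(\hat x)\le\eta$, then $\Pr[f(\hat x)>2\eta]\le1/(2N)$. Otherwise the inequality for $-f$ gives $\Pr[\hat x\in K]\le1/(2N)$.

For part 2, $\langle u,\sigma_1g_1\rangle$ is distributed as $c|\gamma|+s\gamma'$, where $c^2+s^2=1$ and $\gamma,\gamma'$ are independent standard normal variables. One of $|c|,|s|$ is at least $1/\sqrt2$, so the density is at most $2/\sqrt\pi$. The density of $\langle u,\hat x\rangle$ is therefore at most $T$, and the event has probability at most $1/N$.

Now consider all events $\{\hat x\in W\}$, where $x$ is a unit vector and $W$ is an open half-space, a set $K\in\mathcal K$, or a set $\{\mathrm{dist}(\cdot,K)>2\eta\}$. It suffices that each has frequency within $1/(2N)$ of its probability.

A family of $j$ linear forms on $\mathbb{R}^D$ has at most $(2j+1)^D$ sign patterns. Counting traces first and then sets $W$, our events cut out at most
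$$\Pi(k)=(2kT+1)^d\big((2k+1)^{d+1}+2|\mathcal K|\big)$$
subsets of any $k$ lists. The Vapnik–Chervonenkis inequality [19] bounds the probability of some deviation larger than $\delta$ by $4\Pi(2M)e^{-M\delta^2/8}$, provided $M\ge2/\delta^2$. Take $\delta=1/(2N)$. ■

**The data structure.** We are given a set $Q$ of at most $n^2$ sites and a set of $n^{O(1)}$ anchors. For each anchor $o$, each list and each of the $2^T$ traces, consider the ray $\{o+\rho\hat x:\rho>0\}$. It splits into at most $|Q|$ intervals, each contained in one Voronoi cell. We store these intervals in order, with their sites.

When $Q=P$ and $d\le n$, we also prepare to report a point of the cell. Fix an anchor $o$. For distinct $b,c\in P$ put
$$u_{bc}=\frac{c-b}{\|c-b\|},\qquad h_{bc}=\Big\langle u_{bc},\frac{b+c}2-o\Big\rangle .$$
Then $o+\rho y\in V_P(b)$ if and only if $\langle u_{bc},y\rangle\le h_{bc}/\rho$ for all $c\ne b$.

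Let $\gamma=1/(2NT)$. Let $k_{bc}$ be the largest multiple of $\gamma$ that does not exceed $\min\{h_{bc}/\rho,3\}-\gamma$. Define
$$K_b(\rho)=\{y:\langle u_{bc},y\rangle\le k_{bc}\text{ for all }c\ne b\},$$
except that $K_b(\rho)$ is empty if some $h_{bc}/\rho<-2$. Each $h_{bc}/\rho$ is monotone in $\rho$. So $(0,\infty)$ splits into $O(n/\gamma)$ intervals on which $K_b(\rho)$ is constant, and we store these intervals. The resulting polyhedra, over all sites and anchors, form the family $\mathcal K$ of Lemma 1. In all other cases $\mathcal K$ is empty.

For each nonempty $K\in\mathcal K$, each list and each trace, we start at $\hat x$. As long as some constraint of $K$ is violated by more than $\gamma$, we project onto its hyperplane. We stop after at most $\gamma^{-2}$ steps and store the final point $y(K,\hat x)$.

Each step reduces the squared distance to every point of $K$ by more than $\gamma^2$. Hence, if $\mathrm{dist}(\hat x,K)\le2\eta$, the process ends with no violation above $\gamma$, at a point within $2\eta$ of the projection of $\hat x$ onto $K$. For $K=K_b(\rho)$ this gives
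$$\|y(K,\hat x)-\hat x\|\le4\eta\qquad\text{and}\qquad o+\rho\,y(K,\hat x)\in V_P(b).\tag{1}$$

We take $\zeta=1/(2n)$. Since $2^T=n^{O(1/\eta^2)}$, the size and construction time are $d^2\log(2d)\,n^{O(1/\eta^2)}$.

## 2.1 The Search Algorithm

Assume that the conclusions of Lemma 1 hold. A *lookup* of $q$ from an anchor $o\ne q$ sets $\rho=\|q-o\|$ and $x=(q-o)/\rho$. It picks a random list and computes the trace of $x$. By binary search along the ray, it returns an exact nearest site to $z=o+\rho\hat x$. This takes $O(dT)$ operations. Note that $z-q=\rho(\hat x-x)$.

**Lemma 2** *With probability at least $1-|Q|/N$, a lookup returns a site $b$ with $\mathrm{dist}(q,V_Q(b))\le\eta\rho$.*

**Proof:** For each site $c$ with $q\notin V_Q(c)$, let $u_c$ be the unit vector pointing from $q$ to its projection onto $V_Q(c)$. By convexity, every $y\in V_Q(c)$ satisfies $\langle u_c,y-q\rangle\ge\mathrm{dist}(q,V_Q(c))$. By part 1 of Lemma 1, with the stated probability $\langle u_c,z-q\rangle\le\eta\rho$ for all these sites. Since $z\in V_Q(b)$, the lemma follows. ■

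To exhibit a nearby point of the cell, we average several stored points.

**Lemma 3** *Let $Q=P$ and $d\le n$. Using $O(d^2T)$ operations we can find, with probability at least $1-7n^2/N$, a site $b$ and a point $q'\in V_P(b)$ with $\|q'-q\|\le7\eta\rho$.*

**Proof:** Perform a lookup. Call its decoded vector $\hat x_0$ and its answer $b$, and put $K=K_b(\rho)$. Draw $d$ more lists, with decoded vectors $\hat x_1,\dots,\hat x_d$, and output
$$q'=o+\frac\rho d\sum_{j=1}^dy(K,\hat x_j).$$

By parts 1 and 2 of Lemma 1, except with probability $3n^2/N$, all distinct $c,c'\in P$ satisfy
$$|\langle u_{cc'},\hat x_0\rangle|\le2,\qquad \langle u_{cc'},\hat x_0\rangle\notin(h_{cc'}/\rho-2\gamma,\;h_{cc'}/\rho].$$
Together with $o+\rho\hat x_0\in V_P(b)$, these imply $\hat x_0\in K$.

Except with probability $n/N$, the point $\hat x_0$ avoids every $K_c(\rho)$ that satisfies the first alternative of part 3. So $K$ satisfies the second alternative. Then, except with probability $d/N$, (1) holds for all of $\hat x_1,\dots,\hat x_d$. By convexity $q'\in V_P(b)$.

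Let $w_j=\sum_{i=1}^j(\hat x_i-x)$. For the $j$-th list, apply part 1 to the direction of $w_{j-1}$ and to the $2d$ signed coordinate vectors. Except with total probability $d(2d+1)/N$, we get for all $j$
$$\|w_j\|^2\le\|w_{j-1}\|^2+2\eta\|w_{j-1}\|+\eta^2d .$$
If $\|w_{j-1}\|\le B$ and $B\ge\eta d/2$, this gives $\|w_j\|\le B+2\eta$. Thus $\|w_d\|\le2.5\eta d$, and by (1) we have $\|q'-q\|\le6.5\eta\rho$. As $d\le n$, the exceptional probabilities sum to at most $7n^2/N$. ■

Lookups also allow us to find a good anchor.

**Lemma 4** *Take $\eta=1/16$ and let every site be an anchor. For each site, store the sites sorted by distance from it. Then using $O(d\log^2n)$ operations we can find, with probability at least $1-1/(3n)$, a site within distance $2\,\mathrm{dist}(q,Q)$ of $q$.*

**Proof:** Start from any site $o$. A round outputs $o$ if $o=q$. Otherwise it looks up $q$ from $o$ and obtains a site $b$. If $\|q-b\|\ge\rho/4$, it outputs $b$. If not, it samples $c$ uniformly from
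$$D=\{y\in Q:\|y-b\|\le2\|q-b\|\}$$
and replaces $o$ by whichever of $b,c$ is closer to $q$.

When the conclusion of Lemma 2 holds, $\|q-b\|\le\mathrm{dist}(q,Q)+\rho/8$. If we then output $b$, we have $\rho/8\le\|q-b\|/2$, so the output is correct.

Let $\nu(o)$ count the sites strictly closer to $q$ than $o$ is. In a round with no output, $D$ lies within distance $3\rho/4$ of $q$, so $1\le|D|\le\nu(o)$. Every site closer than the new anchor belongs to $D$ and is closer than $c$. Hence the expected new value of $\nu$ is at most $\nu(o)/2$.

It follows that $k+1$ rounds pass without output with probability at most $n^22^{-k}$. Take $k=\lceil\log_2(4n^3)\rceil$ and stop after $k+1\le4n$ rounds. The total error probability is at most $1/(4n)+4n^3/N<1/(3n)$. ■

# 3 Exact Nearest Neighbors under a Perturbed Norm

We first reduce the problem to finding a nearby cell in the Voronoi diagram of $P\cup(2q-P)$. In the proofs of this section we translate the query to the origin. Thus
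$$S=P\cup(-P),\qquad r=\mathrm{dist}(0,P)=\mathrm{dist}(0,S).$$

**Lemma 5** *Let $r>0$, let $p\in P$, and let $t\in V_S(p)$ satisfy $\|t\|\le r/30$. Then there is a matrix $E$ of rank at most one, with $\|E\|\le3\|t\|/r$, such that $p$ minimizes $\|(I+E)y\|$ over $y\in S$. Its two factors can be computed from $p$ and $t$ using $O(d)$ operations.*

**Proof:** Scale so that $v=p-t$ is a unit vector, and put $\tau=\|t\|$. The open unit ball around $t$ misses $S$. Since $1\ge r-\tau\ge29r/30$, we have $\tau\le(30/29)\,\tau/r\le1/29$.

Let $\kappa=\sqrt{1-2\tau}$. Writing $y=\theta v+y^\perp$ with $y^\perp$ orthogonal to $v$, define
$$Ly=\theta p+\kappa y^\perp .$$
We claim that $\|y\|<1$ implies $Ly\notin S$. As $S=-S$, we may assume $0\le\theta<1$. Then
$$\|\theta v+\kappa y^\perp\|^2<1-2\tau(1-\theta^2)\le\big(1-\tau(1-\theta)\big)^2 .$$
Since $Ly-t=\theta v+\kappa y^\perp-(1-\theta)t$, we get $\|Ly-t\|<1$. This proves the claim.

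Now $L/\kappa=I+wv^{\mathsf T}$, where $w=(1/\kappa-1)v+t/\kappa$. For $\tau\le1/29$ we have $1/\kappa\le1+1.1\tau$, so $\|w\|\le2.2\tau<0.08$. Therefore $\kappa L^{-1}=I+E$, where
$$E=-\frac{wv^{\mathsf T}}{1+\langle v,w\rangle},\qquad\|E\|\le2.4\tau\le3\tau/r .$$
By the claim, $\|L^{-1}y\|\ge1$ for all $y\in S$. Finally, $L^{-1}p=v$ has norm 1. ■

**The data structure.** Put $\eta=\epsilon/250$ and $\lambda=27\eta$. Let $Q=\{(b+c)/2:b,c\in P\}$ be the set of midpoints. It contains $P$. The structure has three parts.

The first part is the structure of Lemma 4 for $Q$, with its own lists and accuracy $1/16$. We also store an exact nearest neighbor in $P$ for every midpoint.

The second part is the structure of Section 2 for the sites $P$ with accuracy $\eta$. Its anchors are the midpoints and the points $(m+\lambda b)/(1+\lambda)$, for $m\in Q$ and $b\in P$.

The third part uses the lists of the second. For each midpoint $m$, list, trace and point $a\in P$, consider the $n$ affine functions
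$$f_b(\rho,\mu)=\|b-m\|^2-2\rho\langle\hat x,b-m\rangle-\mu\|b-a\|^2\qquad(b\in P)$$
on the strip $\rho>0$, $0\le\mu\le6\eta$. Draw the $O(n^2)$ lines on which two distinct functions agree, and the lines $\mu=0$ and $\mu=6\eta$. Their intersections determine $O(n^4)$ critical values of $\rho$.

For each critical value, and each open interval left between or beyond them, we store the successive minimizers $b_1,\dots,b_k$ of $f_b$ as $\mu$ increases. Here $k\le n$. For a given $\rho$, the point $b_j$ is a minimizer on an interval $[\mu_{j-1},\mu_j]$, where $0=\mu_0<\dots<\mu_k=6\eta$. Each interior breakpoint can be computed from its two neighboring functions.

The total size and construction time are $d^2\log(2d)\,n^{O(1/\epsilon^2)}$. With probability at least $1-1/n$, both families of lists satisfy Lemma 1. We assume this from now on.

## 3.1 The Search Algorithm

The search has three steps, each with fresh random choices.

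1. Use Lemma 4 to find a midpoint $m$ with $\rho=\|q-m\|\le2\,\mathrm{dist}(q,Q)$. If $\rho=0$, return the stored exact answer.

2. Look up $q$ among the sites $P$ from the anchor $m$. This gives $z=m+\rho\hat x$ and a nearest database point $a$ to $z$. Define
$$F_\mu(y)=\|y-z\|^2-\mu\|y-a\|^2,\qquad\Gamma(\mu)=F_\mu(2q-a)-\min_{b\in P}F_\mu(b).$$
The value $F_\mu(b)$ differs from $f_b(\rho,\mu)$ by a term independent of $b$, so the minimizers are the stored $b_1,\dots,b_k$. If $\mu_k\Gamma(\mu_k)<(6\eta\rho)^2$, set $p_0=a$. Otherwise use binary search to find an index $j$ with
$$\mu_{j-1}\Gamma(\mu_{j-1})<(6\eta\rho)^2\le\mu_j\Gamma(\mu_j),$$
and set $p_0=b_j$. No monotonicity is needed here, because the two ends of the sequence lie on opposite sides of the threshold.

3. Look up $q_1=(q+\lambda p_0)/(1+\lambda)$ from the anchor $(m+\lambda p_0)/(1+\lambda)$. Return the resulting site $p$.

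The purpose of the first step is to separate the database from its reflection. With the query at the origin, its success gives
$$\rho\le2r,\qquad\|b+c\|\ge\rho\quad\text{for all }b,c\in P .\tag{2}$$
Thus points of $S$ at distance less than $\rho$ belong to the same copy of $P$. The second step deals with the scales above $\rho$, where the two copies interact. The third step then needs to examine only one copy.

**Lemma 6** *Assume (2). With probability at least $1-4n^2/N$,*
$$\|y\|^2\ge\|p_0\|^2-20\eta\big(\rho^2+\|y-p_0\|^2\big)\qquad\text{for all }y\in S .\tag{3}$$

**Proof:** By part 1 of Lemma 1, with the stated probability
$$|\langle z,y-y'\rangle|\le\eta\rho\|y-y'\|\qquad\text{for all }y,y'\in S .\tag{4}$$
The choice of $a$ gives
$$\|c\|^2-\|a\|^2\ge2\langle z,c-a\rangle\qquad\text{for all }c\in P .\tag{5}$$
By the parallelogram law, up to a term independent of $y$,
$$F_\mu(y)=(1-2\mu)\|y\|^2+\mu\|y+a\|^2-2\langle z,y\rangle .\tag{6}$$

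For $b\in P$ put $\alpha_b=\|a\|^2-\|b\|^2$ and $\delta_b=\|a+b\|$. Then $\Gamma=\max_b\Gamma_b$, where
$$\Gamma_b(\mu)=F_\mu(-a)-F_\mu(b)=(1-2\mu)\alpha_b-\mu\delta_b^2+2\langle z,a+b\rangle .\tag{7}$$
By (2) we have $\delta_b\ge\rho$. So by (4), the last term of (7) has absolute value at most $2\eta\delta_b^2$. Also, $1-2\mu\ge0.9$ throughout.

*Case 1: $\mu_k\Gamma(\mu_k)<(6\eta\rho)^2$.* Here $p_0=a$. For $y\in P$, (4) and (5) give
$$\|y\|^2-\|a\|^2\ge-2\eta\rho\|y-a\|\ge-\eta(\rho^2+\|y-a\|^2).$$
For $y=-b$ with $b\in P$, we have $\Gamma_b(6\eta)<6\eta\rho^2\le6\eta\delta_b^2$. By (7), $(1-12\eta)\alpha_b<14\eta\delta_b^2$, and so $\alpha_b\le20\eta\delta_b^2$. Since $\delta_b=\|y-a\|$, this implies (3).

*Case 2: the binary search is performed.* Write $b=p_0=b_j$. Let $\mu$ be the first point of $[\mu_{j-1},\mu_j]$ at which $\mu\Gamma(\mu)=36\eta^2\rho^2$. Then $\mu>\mu_{j-1}$, and $\Gamma=\Gamma_b$ on this interval. So the polynomial $s\mapsto s\Gamma_b(s)$ has nonnegative derivative at $\mu$. By (7), this says that
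$$\Gamma_b(\mu)\ge\mu(\delta_b^2+2\alpha_b).$$

Since $\Gamma_b(\mu)>0$, (7) also gives $(1-2\mu)\alpha_b>-2\eta\delta_b^2$, and hence $\alpha_b\ge-\delta_b^2/4$. Therefore $\Gamma_b(\mu)\ge\mu\delta_b^2/2$. Multiplying this inequality by $\Gamma_b(\mu)$, and separately by $\mu$, we obtain
$$\Gamma_b(\mu)\ge4\eta\rho\delta_b,\qquad\mu\delta_b\le9\eta\rho .\tag{8}$$

We next show that
$$F_\mu(y)-F_\mu(b)\ge-4\eta\rho\|y-b\|\qquad\text{for all }y\in S .\tag{9}$$
For $y\in P$ this holds because $b$ is a minimizer. Let $y=-c$ with $c\in P$. By (6), (5) and (4), in that order,
$$\begin{aligned}
F_\mu(-c)-F_\mu(-a)&\ge(1-2\mu)(\|c\|^2-\|a\|^2)+2\langle z,c-a\rangle\\
&\ge4(1-\mu)\langle z,c-a\rangle\\
&\ge-4\eta\rho\|c-a\|\;\ge\;-4\eta\rho\,(\|y-b\|+\delta_b).
\end{aligned}$$
Adding the first inequality of (8) proves (9).

Finally, let $D=\|y-b\|$. Then $\|y+a\|^2-\delta_b^2\le2\delta_bD+D^2$. Substitute (6) in (9), and use (4), (8) and $\mu\le6\eta$:
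$$\begin{aligned}
(1-2\mu)(\|y\|^2-\|b\|^2)&\ge-4\eta\rho D-2\eta\rho D-2\mu\delta_bD-\mu D^2\\
&\ge-24\eta\rho D-6\eta D^2\;\ge\;-18\eta(\rho^2+D^2).
\end{aligned}$$
Dividing by $1-2\mu\ge0.9$ gives (3). ■

**Lemma 7** *Assume (2) and (3). Suppose that $q'\in V_P(p)$ and that $e=(1+\lambda)(q'-q_1)$ has norm at most $7\eta\rho$. Then*
$$t=\frac{\lambda p_0+\lambda p+e}{1+2\lambda}$$
*belongs to $V_S(p)$, and $\|t\|\le71\eta r$.*

**Proof:** Up to a term independent of $y$, the function $(1+\lambda)\|y-q'\|^2$ equals
$$\Phi(y)=\|y\|^2+\lambda\|y-p_0\|^2-2\langle e,y\rangle .$$
So $p$ minimizes $\Phi$ over $P$. For $y\in S$ and $D=\|y-p_0\|$, (3) gives
$$\Phi(y)-\Phi(p)\ge\Phi(y)-\Phi(p_0)\ge-20\eta(\rho^2+D^2)+27\eta D^2-14\eta\rho D\ge-\lambda\rho^2 .$$

If $y\in-P$, then $\|y-p\|\ge\rho$ by (2). Thus $\Phi(y)+\lambda\|y-p\|^2\ge\Phi(p)$ for $y\in-P$, and this inequality holds on $P$ as well. Its left side is $(1+2\lambda)\|y-t\|^2$ plus a constant, and equality holds at $y=p$. Hence $t\in V_S(p)$.

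To bound $t$, apply (3) to a point $y\in P$ of norm $r$. Using $\rho\le2r$, we get $(1-40\eta)\|p_0\|^2\le(1+120\eta)r^2$. As $\eta\le1/2500$, it follows that $\|p_0\|\le1.1r$. Since $t\in V_S(p)$, we also have $\|p\|\le r+2\|t\|$. Therefore
$$(1+2\lambda)\|t\|\le1.1\lambda r+\lambda(r+2\|t\|)+14\eta r ,$$
which gives $\|t\|\le71\eta r$. ■

We can now state our main result.

**Theorem 8** *Let $P$ be a set of $n\ge2$ points in $\mathbb{R}^d$, and let $0<\epsilon\le1/10$. In time and space $d^2\log(2d)\,n^{O(1/\epsilon^2)}$ one can build a data structure that, with probability at least $1-1/n$, has the following properties for every $q\in\mathbb{R}^d$.*

1. *Using $O(d\log n\,(\epsilon^{-2}+\log n))$ operations, the search returns a backward $\epsilon$-nearest neighbor of $q$ with probability at least $1-1/n$.*
2. *Using $O(\epsilon^{-2}d^2\log n)$ more operations, a variant returns such a point together with the factors of its matrix $E$, with the same probability.*

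**Proof:** If $\rho=0$, take $E=0$. Otherwise, the point $q_1$ is at distance $\rho/(1+\lambda)$ from its anchor. So Lemma 2 shows that a point $q'$ as in Lemma 7 exists. That lemma gives $t\in V_S(p)$ with $\|t\|\le71\epsilon r/250\le r/30$. Lemma 5 then gives the required matrix, with $\|E\|\le213\epsilon/250$.

Step 1 takes $O(d\log^2n)$ operations. The two lookups take $O(\epsilon^{-2}d\log n)$. The binary search takes $O(d\log n)$.

For the variant, if $d>n$ we scan the database and report $E=0$. If $d\le n$, we use Lemma 3 in step 3. It returns $q'$, from which we compute $t$ and $E$.

In both versions the error probability is at most $1/(3n)+4n^2/N+7n^2/N<1/n$. ■

**Remark:** For any constant $C$, increasing $N$ and the number of rounds in Lemma 4 reduces the error probability of the search to $n^{-C}$. Only the implied constants change.

It remains to compare our guarantee with the usual one.

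**Lemma 9** *Let $p$ be a backward $\epsilon$-nearest neighbor of $q$, and let $r=\mathrm{dist}(q,P)$. Then:*

1. *$\|q-p\|\le(1+3\epsilon)r$;*
2. *$p$ is an exact Euclidean nearest neighbor of a point $q'$ with $\|q-q'\|\le5\epsilon r$;*
3. *$\|q-p\|^2\le\|q-b\|^2+10\epsilon r\|p-b\|$ for every $b\in P$.*

**Proof:** The singular values of $I+E$ lie in $[1-\epsilon,1+\epsilon]$. So $\|q-p\|\le\frac{1+\epsilon}{1-\epsilon}r$, which gives part 1.

Let $A=(I+E)^{\mathsf T}(I+E)/(1+\epsilon)^2$ and $q'=p+A(q-p)$. The eigenvalues of $I-A$ lie in $[0,4\epsilon/(1+\epsilon)^2]$. Hence $\|q-q'\|\le4\epsilon r/(1-\epsilon^2)\le5\epsilon r$. For $b\in P$, the defining inequality gives
$$0\le\langle b-p,A(b-p)\rangle-2\langle b-p,q'-p\rangle\le\|q'-b\|^2-\|q'-p\|^2 .$$
This proves part 2. Replacing $q'$ by $q$ changes the right side by at most $2\|q-q'\|\,\|p-b\|$, which gives part 3. ■

# 4 Extensions

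**The Hamming cube and $\ell_1^d$:** The cube is a subset of $\ell_1^d$, so we treat the two together. The next theorem makes the error shrink when the answer is close to its competitor.

**Theorem 10** *For $n$ points in $\ell_1^d$ there is a data structure of size and construction time $n^{O(1/\epsilon^2)}\mathrm{poly}(d)$, with the search time and success guarantees of part 1 of Theorem 8, whose answer $p$ satisfies*
$$\|q-p\|_1\le\|q-b\|_1+\epsilon\sqrt{r_1\,\|p-b\|_1}\qquad\text{for all }b\in P .$$
*Here $r_1$ is the $L_1$ distance from $q$ to $P$.*

**Proof:** Let $v_{i1}<v_{i2}<\cdots$ be the values of the $i$-th coordinate in the database, and let $w_{ij}=v_{i,j+1}-v_{ij}$. Let $\theta_{ij}(y)$ be $(y_i-v_{ij})/w_{ij}$, clipped to $[0,1]$. Define a map $\varphi$ into dimension at most $nd$ by
$$\varphi(y)_{ij}=\sqrt{w_{ij}}\,\theta_{ij}(y).$$

For $b\in P$, each $\theta_{ij}(b)$ is 0 or 1. For $\beta\in\{0,1\}$ and $\theta\in[0,1]$ we have $|\theta-\beta|=(\theta-\beta)^2+\theta(1-\theta)$. The part of $q_i$ outside the range of the $v_{ij}$ contributes equally to all distances. Therefore
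$$\|q-b\|_1=\|\varphi(q)-\varphi(b)\|^2+c(q),$$
where $c(q)\ge0$ does not depend on $b$ and vanishes for $q\in P$. Apply Theorem 8 to $\varphi(P)$ with parameter $\epsilon/10$. Part 3 of Lemma 9 gives the claimed inequality.

We need not write $\varphi(q)$ down. The search uses it only through its squared norm and its inner products with $O(\log n\,(\epsilon^{-2}+\log n))$ stored vectors. First locate each $q_i$ among the $v_{ij}$, using $O(d\log n)$ operations in total. Each required quantity then takes $O(d)$ operations with precomputed prefix sums. Inner products between stored vectors are tabulated. ■

Taking $b$ to be a nearest neighbor recovers the approximation factor $1+O(\epsilon)$ of [15]. Conversely, a $(1+\epsilon^2)$-approximate nearest neighbor satisfies the inequality of Theorem 10, since its excess is at most $\min\{\epsilon^2r_1,\|p-b\|_1\}$. That route uses space $n^{O(1/\epsilon^4)}$. So in these spaces our gain is the reduction of the exponent for this guarantee from $\epsilon^{-4}$ to $\epsilon^{-2}$.

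We do not know whether, in the cube, polynomial space allows a fast search that returns an exact nearest neighbor of a string within Hamming distance $\epsilon r_1$ of the query.

**Other convex subdivisions:** The proof of Lemma 2 uses only that the cells are closed, convex, and cover the space. We mention two consequences.

The regions in which a given $b\in P$ maximizes $\langle\cdot,b\rangle$ form such a subdivision. With the origin as anchor, we obtain an exact maximizer for a vector within $\eta\|q\|$ of $q$.

The regions in which a given ordered $k$-tuple lists the $k$ nearest neighbors form another, with at most $n^k$ cells. Take $N=n^{k+2}$, and choose the anchor by applying Lemma 4 to $P$. We obtain the $k$ nearest neighbors, in exact order, of a point within $2\eta\,\mathrm{dist}(q,P)$ of $q$. The space is $n^{O(k/\eta^2)}\mathrm{poly}(d)$.
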